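# MARGIN-RESPECTING ESTIMATION OF CONDITIONAL COVARIANCE MATRICES AND THE ROLE OF THE CHOLESKY ORDERING

Claude

*Autonomous unpublished manuscript*

*Abstract:* The local linear Cholesky estimator of a covariate-dependent covariance matrix is always positive definite, and its entries do not change when a variable is appended. However, it depends on the order of the variables. We ask whether this can be avoided. An estimator *respects* a set of variables if the corresponding submatrix is computed from those variables and the covariate alone. We consider centered Gaussian responses of fixed dimension, a scalar covariate, and truncated Kullback-Leibler loss at a point. For every family of sets, we find the minimax rate of estimators that respect the family and are guaranteed to be positive semidefinite. If the family is totally balanced, the usual rate is attained at every Hölder smoothness. Otherwise no such estimator, linear or not, improves on the local constant rates of $n^{-4/5}$ in the interior and $n^{-2/3}$ at the boundary. We also show that adaptation to unknown smoothness, up to a logarithmic factor and uniformly over condition numbers, is possible exactly when the sets are nested, as they are in the Cholesky decomposition.

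*Key words and phrases:* Adaptation, conditional covariance matrix, local polynomial estimator, minimax rate, modified Cholesky decomposition, totally balanced family.

## 1. Introduction

Covariances often change with time or another covariate, and an estimate of the resulting matrix function should be positive definite. Yin et al. (2010) achieved this by a local average of outer products. Their estimator has the large boundary bias of local constant smoothing. Chen and Leng (2015) instead smoothed the components of the modified Cholesky decomposition (Pourahmadi (1999)) by local linear fits, with a data-driven bandwidth for each row. The result is again positive definite, but depends on an ordering of the variables. Reordering mattered little in four of their simulation studies and reversed the comparison with local constant smoothing in the fifth. The need for an ordering persists in recent work (Kim and Zhang (2026)).

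Order-free methods are available. Yuan et al. (2012) developed intrinsic local polynomials for matrix responses, Petersen, Deoni, and Müller (2019) obtained the projection of the local linear estimator onto the positive semidefinite cone, and Chau and von Sachs (2021) used intrinsic wavelets. These methods act on the whole matrix, so the estimated covariance of two variables can change when a third is included. The local constant estimator never behaves in this way, and the Cholesky estimator does not when the new variable is placed last. This leads to our question. Which submatrices can be estimated from their own variables, without giving up positive definiteness, local linear accuracy, or data-driven smoothing?

It is classical that linear smoothers with nonnegative weights have limited accuracy; see Andrews (1991) for long-run covariance matrices. That does not answer the question, because nonlinear estimators can be both positive and more accurate, as with densities (Terrell and Scott (1980)) and variances (Yu and Jones (2004)). We know of no earlier lower bound for this problem that covers nonlinear estimators.

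We answer the question for every family of submatrices, in the centered Gaussian model with fixed dimension and one covariate. Higher-order accuracy with guaranteed positivity is possible exactly when the family contains no cycle, in the sense of Section 2. Adaptation up to a logarithmic factor, uniformly over condition numbers, is possible exactly when the family is a chain. In particular, with three or more variables, an estimator that is always positive semidefinite, is unchanged by appending a variable, and has local linear accuracy at the boundary must depend on the ordering.

Acyclicity also governs the extension of marginal distributions (Vorob'ev (1962)) and the completion of partial matrices (Grone et al. (1984)). The condition needed here is stronger than theirs, since it must hold for every subfamily. We borrow the angle inequality for cycles from Barrett, Johnson, and Tarazaga (1993), the repair of a matrix through partial correlations from Kurowicka and Cooke (2003), and the bandwidth rule from Lepski (1990).

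Section 2 constructs the estimators, and Section 3 states the results. Examples are given in Section 4 and a short discussion in Section 5. Three lemmas and all proofs are in the Supplementary Material that follows.

## 2. Local Polynomial Estimation

Let $(Y_i,U_i)$, $i=1,\ldots,n$, be a random sample with $U_i\in[0,1]$ and $Y_i|U_i\sim N(0,\Sigma(U_i))$, where $Y_i=(y_{i1},\ldots,y_{ip})^T$. We estimate $\Sigma(u)$ at a given point $u$. Write $[j]=\{1,\ldots,j\}$, and let $A_S$ be the principal submatrix of $A$ indexed by $S\subset[p]$.

An estimator $T$ is any measurable function of the data whose values are symmetric $p\times p$ matrices. We call it positive definite, or semidefinite, if it is so for Lebesgue almost every data set. It *respects* $S$ if $T_S$ agrees almost everywhere with a function of $\{U_i,y_{ij}: i\le n,\ j\in S\}$. It respects a family $\mathcal S$ if it respects every member. The estimator of Yin et al. (2010) with a given bandwidth respects all sets, while that of Chen and Leng (2015) respects $[1],\ldots,[p]$.

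A family is a *chain* if it is totally ordered by inclusion. A *cycle* of length $m\ge3$ consists of distinct indices $j_1,\ldots,j_m$ and members $S_1,\ldots,S_m$ with

$$S_l\cap\{j_1,\ldots,j_m\}=\{j_l,j_{l+1}\},\qquad l=1,\ldots,m,\quad j_{m+1}=j_1. \tag{2.1}$$

A family without cycles is *totally balanced*. We use the following theorem of Brouwer and Kolen (1980); see also Anstee and Farber (1984). *Every totally balanced family on a finite nonempty set has a nest point, that is, an index such that the members containing it form a chain.*

Our estimators start from an ordinary local polynomial fit of degree $d$. Put $t_i=(U_i-u)/h$, $x_i=(1,t_i,\ldots,t_i^d)^T\,1(|t_i|\le1)$ and $M_h=(nh)^{-1}\sum_i x_ix_i^T$. Define

$$A_h=\sum_{i=1}^n w_iY_iY_i^T,\qquad w_i=(nh)^{-1}e_1^TM_h^{-1}x_i, \tag{2.2}$$

with $w_i=0$ if $M_h$ is singular. This respects all sets, but can be indefinite when $d\ge1$.

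For a totally balanced $\mathcal S$, we repair it by a Cholesky recursion in which each row has its own ordering of its predecessors. Intersecting all members with a fixed set creates no cycle. By removing nest points successively, we can therefore number the variables so that, for each $k$, the sets $S\cap[k-1]$ with $k\in S\in\mathcal S$ form a chain.

Given a symmetric matrix $A$, construct $T=\Psi(A)$ as follows, for $k=1,\ldots,p$. Set $T_{kk}=A_{kk}$ if this is positive, and $T_{kk}=1$ otherwise. List $[k-1]$ as $j_1,\ldots,j_{k-1}$ so that every set in the chain is an initial segment. Let $\Lambda$ be the lower triangular Cholesky factor of $T_{[k-1]}$ in this order, and put

$$z=\Lambda^{-1}(A_{j_1k},\ldots,A_{j_{k-1}k})^T,\qquad \hat z_l=z_l\,1(z_1^2+\cdots+z_l^2<T_{kk}),$$

$$(T_{j_1k},\ldots,T_{j_{k-1}k})^T=\Lambda\hat z. \tag{2.3}$$

Thus predictors enter the regression of variable $k$ one at a time, and we stop before the innovation variance ceases to be positive. Our first estimator is $\Psi(A_h)$.

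For a chain, we can also let each row choose its own bandwidth. After renumbering, every nonempty member has the form $[j]$. For positive definite $V$, write $\|X\|_V=\|V^{-1/2}XV^{-1/2}\|_F$. Let

$$V=\frac1n\sum_{i=1}^nY_iY_i^T,\qquad \tau(h)=\Big(\frac{\log n}{nh}\Big)^{1/2},\qquad H=\Big\{2^{-i}: i\ge1,\ 2^{-i}\ge\frac{\log^2n}{n}\Big\}.$$

Given a constant $\kappa$, let $\hat h_j$ be the largest $h\in H$ such that

$$\|(A_h-A_{h'})_{[j]}\|_{V_{[j]}}\le\kappa\tau(h')\quad\text{for all }h'\in H,\ h'\le h. \tag{2.4}$$

Let $A^{(j)}=(A_{\hat h_j})_{[j]}$ if this is positive definite, and $A^{(j)}=I_j$ otherwise. Form its modified Cholesky decomposition $PA^{(j)}P^T=D$. Use the last row of $P$, padded with zeros, as row $j$ of a matrix $\hat P$, and the last diagonal entry of $D$ as entry $j$ of a diagonal matrix $\hat D$. Our second estimator is

$$\hat\Sigma=\hat P^{-1}\hat D\hat P^{-T}. \tag{2.5}$$

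It is positive definite. It respects every $[j]$, since its leading $j\times j$ block uses only the first $j$ rows of $\hat P$ and $\hat D$.

## 3. Asymptotic Results

Theorem 1 shows that a cycle limits accuracy even in a parametric model. Theorem 2 gives the minimax rates, and Theorem 3 treats adaptation.

**Regularity conditions.**

(a) The dimension $p\ge2$ is fixed, and $Y_i|U_i\sim N(0,\Sigma(U_i))$.

(b) The density $f$ of $U_i$ is Lipschitz and bounded away from zero on $[0,1]$.

Fix $L>0$. For $\beta>0$ and $k=\lceil\beta\rceil-1$, let $\mathcal H_\beta$ be the class of symmetric matrix functions $\Sigma_0$ with eigenvalues in $[1/2,2]$ and

$$\|\Sigma_0^{(k)}(s)-\Sigma_0^{(k)}(t)\|_F\le L|s-t|^{\beta-k},\qquad s,t\in[0,1].$$

Let $\mathcal G_\beta=\{B\Sigma_0B^T:\Sigma_0\in\mathcal H_\beta,\ B\text{ constant and invertible}\}$. This class allows arbitrary units and arbitrarily strong correlations. It contains the class $\mathcal C$ of constant positive definite matrices.

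We measure error and risk by

$$\Delta(T,\Sigma)=\|T-\Sigma(u)\|_{\Sigma(u)},\qquad R_n(T,\mathcal G)=\sup_{\Sigma\in\mathcal G}E_\Sigma\min\{\Delta^2(T,\Sigma),1\}.$$

If $\lambda_j$ are the eigenvalues of $\Sigma^{-1}(u)T$, then $\Delta^2=\sum(\lambda_j-1)^2$. The Kullback-Leibler loss is $\sum(\lambda_j^{-1}+\log\lambda_j-1)$, taken as infinite unless $T$ is positive definite. After truncation at one, the two losses are within constant factors of each other.

Suppose that $\mathcal S$ has a cycle, labelled so that $j_l=l$ in (2.1), with $m+1$ read as $1$. Put $a_l=\pi/m$ for $l<m$ and $a_m=(m-1)\pi/m$. For $0<\eta\le m^{-2}$, let $Q$ be the set of polynomials of degree at most two with coefficients in $[-\eta,\eta]$. For $q\in Q$, let $\Sigma_{l,q}(t)$ be the identity matrix, except that variables $l$ and $l+1$ have correlation $\cos\{a_l+q(t)\}$. These functions are analytic, with eigenvalues in $[1/(2m^2),2]$. Let $\Pi$ be the prior under which $l$ and the coefficients of $q$ are independent and uniform.

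**Theorem 1.** *Suppose that* (a) *and* (b) *hold and that $\mathcal S$ has a cycle of length $m$. There is $c>0$, depending only on $p$, $\eta$ and $f$, such that for all $n\ge1$, all $u\in[0,1]$ and every positive semidefinite estimator $T$ respecting $\mathcal S$,*

$$\int P_\Sigma\{\Delta(T,\Sigma)\ge cn^{-2/5}\}\,d\Pi(\Sigma)\ge\frac1{16m^4}. \tag{3.1}$$

*If $u\in\{0,1\}$, the same holds with $n^{-1/3}$ in place of $n^{-2/5}$.*

**Remark 1.** The prior is supported on finitely many three-parameter families and depends on neither $n$ nor $u$. By Fubini's theorem, the risk integrated over $u$ is also at least of order $n^{-4/5}$. By Fatou's lemma, for any sequence of such estimators there is a fixed analytic $\Sigma$ at which the error is not $o_p(n^{-2/5})$.

**Theorem 2.** *Under* (a) *and* (b)*, for every family $\mathcal S$, every $\beta>0$ and every fixed $u\in[0,1]$,*

$$\inf_T R_n(T,\mathcal G_\beta)\asymp n^{-2b/(2b+1)},$$

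*where the infimum is over positive semidefinite estimators respecting $\mathcal S$, and*

$$b=\begin{cases}\beta&\text{if }\mathcal S\text{ is totally balanced},\\ \min(\beta,2)&\text{if }\mathcal S\text{ has a cycle and }0<u<1,\\ \min(\beta,1)&\text{if }\mathcal S\text{ has a cycle and }u\in\{0,1\}.\end{cases} \tag{3.2}$$

*The rates are attained by positive definite estimators with $h\asymp n^{-1/(2b+1)}$: by $\Psi(A_h)$ with $d\ge\beta-1$ in the first case, and by a local constant estimator in the others.*

**Remark 2.** The loss of accuracy comes from guaranteeing positivity. The estimator $A_h$ respects all sets, attains the usual rate, and is positive definite with probability tending to one. If $\mathcal S$ has a cycle, any correction of its rare failures that still respects $\mathcal S$ is subject to (3.1).

We now ask whether a single estimator can be nearly optimal for several values of $\beta$.

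**Theorem 3.** *Suppose that* (a) *and* (b) *hold, and fix $u\in[0,1]$.*

(i) *If $\mathcal S$ is a chain and $\kappa$ exceeds a constant depending only on $p$, $d$, $L$ and $f$, then the estimator* (2.5) *satisfies*

$$R_n(\hat\Sigma,\mathcal G_\beta)=O\{(\log n/n)^{2\beta/(2\beta+1)}\}\quad\text{for every }0<\beta\le d+1.$$

(ii) *If $\mathcal S$ is not a chain, then for each $\beta>0$ there is $c>0$ such that, for all $n$, every estimator $T$ respecting $\mathcal S$, positive semidefinite or not, satisfies*

$$R_n(T,\mathcal G_\beta)\ge c\min\big[1,\{nR_n(T,\mathcal C)\}^{-2\beta}\big]. \tag{3.3}$$

*In particular, if $\beta<\beta'$ and $R_n(T,\mathcal G_{\beta'})\le n^{-2\beta'/(2\beta'+1)+o(1)}$, then $R_n(T,\mathcal G_\beta)\ge n^{-2\beta/(2\beta'+1)-o(1)}$.*

**Remark 3.** Inequality (3.3) is the trade-off of a nonrandom bandwidth: risk $1/(nh)$ on constants forces risk $h^{2\beta}$ on $\mathcal G_\beta$. For totally balanced families, $\Psi(A_h)$ attains it for $n^{-1/(2\beta+1)}\le h\le1/2$, by Lemma 2. The usual cost of pointwise adaptation is logarithmic (Lepski (1990); Brown and Low (1996)). Here it becomes a power of $n$ as soon as two variances are estimated separately. The proof uses condition numbers that may grow with $n$, though no faster than $O(n)$.

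Call $T$ *order invariant* if permuting the variables permutes its rows and columns in the same way.

**Corollary 1.** *Under* (a) *and* (b)*, let $T$ be order invariant and respect one nonempty set $S\ne[p]$. Then* (3.3) *holds. If also $|S|\ge2$ and $T$ is positive semidefinite, then for every $\beta$ the risk $R_n(T,\mathcal G_\beta)$ is at least of order $n^{-4/5}$, and at least of order $n^{-2/3}$ when $u\in\{0,1\}$.*

For $p\ge3$, four properties are therefore incompatible: positive definiteness, order invariance, respecting $[1],\ldots,[p]$, and the local linear boundary rate $n^{-4/5}$ on $\mathcal G_2$. Any three can be had. The estimator $A_h$ omits the first and $\Psi(A_h)$ the second. Replacing $A_h$ by $I_p$ whenever it is not positive definite omits the third. The local constant estimator omits the fourth.

## 4. Examples

**Example 1.** Let $p=3$, let all pairs be respected, and take $u=0$. Write correlations as cosines of angles. Each of

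$$\theta_{12}(t)=\pi/3,\qquad\theta_{23}(t)=\pi/3,\qquad\theta_{13}(t)=2\pi/3+\epsilon-t$$

defines a smooth bivariate model, but their values at zero violate the triangle inequality by $\epsilon$. Replacing $\theta_{13}$ by $\min(\theta_{13},2\pi/3)$ makes the three models compatible, and this change cannot be detected when $n\epsilon^3$ is small. A positive semidefinite estimate obeys the triangle inequality, so one of the three estimated angles must be wrong by at least $\epsilon/3$. This is the mechanism behind Theorem 1. At the target point it involves only correlations near $\pm1/2$.

**Example 2.** For longitudinal data, one may want every window $\{j,\ldots,k\}$ to be estimated from its own measurements. This family has no cycle, because after restriction to any set of indices the smallest index is a nest point. All $p(p+1)/2$ windows can thus be respected at the local polynomial rate, compared with the $p$ initial windows of the Cholesky estimator. Adaptation as in Theorem 3(i) is then lost.

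No totally balanced family has more nonempty members. A nest point lies in at most $p$ members, and induction applies to the rest. The windows are the sets of a D-vine (Bedford and Cooke (2002)); see Tran, Tran, and Tsujie (2026) for the correspondence between extremal triangle-free families and regular vines.

**Example 3.** Assets grouped into industries within sectors give a totally balanced family, since any two groups are nested or disjoint. Assets cross-classified by sector and country do not. Four assets, one from each combination of two sectors and two countries, form a cycle. If every sector block and every country block is estimated from its own data, guaranteed positivity limits the accuracy to the local constant rates.

## 5. Discussion

Nested margins play two roles in the Cholesky approach. They permit higher-order accuracy under a positivity guarantee, as do all totally balanced families. They also permit adaptation uniformly over condition numbers, which no other family does.

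Our results concern rates for fixed $p$, and the constants are not sharp. The lower bounds remain valid when the mean is unknown, but the upper bounds are proved for a known mean. We have not analyzed cross-validation or compared the estimators numerically. It would be useful to determine the cost of adaptation under a given bound on the condition number, and to obtain the corresponding results for spectral density matrices.

## Supplementary Material

Below, $c$ and $C$ are positive constants that depend on neither $n$ nor the estimator. We use three elementary facts.

- For invertible $B$, $\|BXB^T\|_{BVB^T}=\|X\|_V$.
- If $V\preceq aW$, then $\|X\|_W\le a\|X\|_V$.
- We have $\|X_{[j]}\|_{V_{[j]}}\le\|X\|_V$.

The first two follow from $\|X\|_V^2=\mathrm{trace}(V^{-1}XV^{-1}X)$. The third follows on standardizing by the Cholesky factor of $V$.

**Lemma 1.** *Let $\mathcal S$ be totally balanced. Then $\Psi(A)$ is positive definite for every symmetric $A$, and equals $A$ if $A$ is positive definite. For $S\in\mathcal S$, the block $\Psi(A)_S$ depends only on $A_S$.*

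**Proof.** We use induction on $k$. The Schur complement of $T_{[k-1]}$ in $T_{[k]}$ is $T_{kk}-\|\hat z\|^2>0$, which gives positive definiteness. If $A$ is positive definite and $T_{[k-1]}=A_{[k-1]}$, then $\|z\|^2<A_{kk}$. Hence $\hat z=z$ and $T_{[k]}=A_{[k]}$.

Suppose that $T_{S\cap[k-1]}$ depends only on $A_{S\cap[k-1]}$. If $k\notin S$, there is nothing to add. Otherwise $S\cap[k-1]=\{j_1,\ldots,j_l\}$ for some $l\ge0$, and the leading $l\times l$ block of $\Lambda$ is the Cholesky factor of $T_{S\cap[k-1]}$. By triangularity, the first $l$ coordinates of $z$, $\hat z$ and $\Lambda\hat z$ depend only on this block and on $A_{j_1k},\ldots,A_{j_lk},A_{kk}$. Thus $T_{S\cap[k]}$ depends only on $A_{S\cap[k]}$. $\square$

The next lemma is the usual local polynomial bound (Stone (1980)) in the form that we need.

**Lemma 2.** *There is $C_1\ge1$, depending only on $p$, $d$, $L$ and $f$, such that for $\beta\le d+1$, $\Sigma\in\mathcal G_\beta$, $h\le1/2$ and $1\le x\le nh$,*

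$$P_\Sigma\big[\Delta(A_h,\Sigma)>C_1\{h^\beta+(x/(nh))^{1/2}\}\big]\le C_1e^{-x/C_1}. \tag{S.1}$$

*Consequently $R_n(A_h,\mathcal G_\beta)\le C\{h^{2\beta}+(nh)^{-1}\}$. On $\mathcal C$, the terms $h^\beta$ and $h^{2\beta}$ can be omitted.*

**Proof.** Replacing $Y_i$ by $BY_i$ replaces $A_h$ by $BA_hB^T$, so we may take $\Sigma\in\mathcal H_\beta$. The range of $(U_i-u)/h$ contains $[0,1]$ or $[-1,0]$. By (b), $EM_h$ is therefore bounded and $EM_h\succeq2\lambda_0I$ for a constant $\lambda_0>0$.

Each entry of $nhM_h$ is a sum of $n$ independent variables, bounded by one and with variance at most $Ch$. By Bernstein's inequality, the event $\mathcal E=\{\|M_h-EM_h\|_F\le\lambda_0\}$ has probability at least $1-Ce^{-cnh}$. On $\mathcal E$, we have $|w_i|\le C/(nh)$, and at most $Cnh$ weights are nonzero.

Condition on a design in $\mathcal E$. The weights reproduce polynomials of degree $d$. Hence the bias has Frobenius norm at most $Lh^\beta\sum|w_i|\le Ch^\beta$, and vanishes for constant $\Sigma$. The variables $y_{ij}y_{ik}-\Sigma_{jk}(U_i)$ are independent over $i$, centered and uniformly subexponential. By Bernstein's inequality for such variables (Vershynin (2018, Theorem 2.8.2)), their weighted sum exceeds $s\le1$ in absolute value with probability at most $2e^{-cnhs^2}$. Taking $s^2=x/(nh)$ gives (S.1).

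Finally, let $Z=\min\{(\Delta/C_1-h^\beta)_+,1\}$. Integrating (S.1) gives $EZ^2\le C/(nh)$, and $\min(\Delta,1)\le C_1(h^\beta+Z)$. $\square$

**Lemma 3.** *If two covariance functions $\Sigma$ and $\Sigma'$ have eigenvalues in $[1/K,K]$, the total variation distance between the laws of the samples satisfies*

$$\mathrm{TV}^2\le C_K\,n\int_0^1\|\Sigma(t)-\Sigma'(t)\|_F^2\,dt.$$

**Proof.** Given $U=t$, the Kullback-Leibler divergence is $\frac12\sum(\lambda_j-1-\log\lambda_j)$, where $\lambda_j\in[K^{-2},K^2]$ are the eigenvalues of $\Sigma'(t)^{-1}\Sigma(t)$. This is at most a constant times $\|\Sigma(t)-\Sigma'(t)\|_F^2$. Integrate against the bounded density $f$, multiply by $n$, and apply Pinsker's inequality. $\square$

**Proof of Theorem 1.** Take $\gamma=2$ for the first assertion and $\gamma=1$ for the second. Put

$$s(t)=\frac\eta8|t-u|^\gamma,\qquad\epsilon=\delta n^{-\gamma/(2\gamma+1)},$$

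where $0<\delta\le\eta/4$ is chosen below. In both cases, $s$ agrees on $[0,1]$ with a polynomial whose coefficients are at most $\eta/4$ in absolute value.

*Step 1: smooth models with incompatible targets.* Draw $q_1,\ldots,q_{m-1}$ independently and uniformly from $Q/(2m)$, and set

$$q_m=q_1+\cdots+q_{m-1}-s+\epsilon.$$

Then $q_m\in Q$. Each $q_l$ has density at most $(2m)^3$ with respect to the uniform law on $Q$. For $q_m$, this follows by conditioning on $q_2,\ldots,q_{m-1}$.

Fix the draw, and write $\theta_l=a_l+q_l$ and $\Sigma_l=\Sigma_{l,q_l}$. Since $|q_l(t)|\le3/m^2$, these angles lie in $J=[\pi/(2m),\pi-\pi/(2m)]$. At the target point,

$$\theta_m(u)=\theta_1(u)+\cdots+\theta_{m-1}(u)+\epsilon. \tag{S.2}$$

*Step 2: one model with nearly the same margins.* Let $\alpha=\theta_1+\cdots+\theta_{m-2}$ and

$$\tilde\theta=\min(\theta_m,\alpha+\theta_{m-1})=\theta_m-(\epsilon-s)_+.$$

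For every $t$, we have $\tilde\theta\in J$, $0<\alpha<\alpha+\theta_{m-1}<\pi$, and

$$|\alpha-\theta_{m-1}|\le\frac{(m-3)\pi}m+\frac{3(m-1)}{m^2}\le\theta_m.$$

Thus $|\alpha-\theta_{m-1}|\le\tilde\theta\le\alpha+\theta_{m-1}$.

Place unit vectors $v_1,\ldots,v_{m-1}$ in the first coordinate plane of $\mathbb R^3$, at polar angles $0,\theta_1,\theta_1+\theta_2,\ldots,\alpha$. With $v^\perp=(-\sin\alpha,\cos\alpha,0)^T$, put

$$v_m=\cos\theta_{m-1}\,v_{m-1}+\sin\theta_{m-1}\,(\cos\psi\,v^\perp+\sin\psi\,e_3).$$

As $\psi$ runs over $[0,\pi]$, the product $v_1^Tv_m$ increases from $\cos(\alpha+\theta_{m-1})$ to $\cos(\alpha-\theta_{m-1})$. There is therefore a unique $\psi$, continuous in $t$, with $v_1^Tv_m=\cos\tilde\theta$.

Let $\Gamma(t)$ be block diagonal, with blocks $(v_j^Tv_k)_{j,k\le m}$ and $I_{p-m}$. It is positive semidefinite. By (2.1), $\Gamma_{S_l}=(\Sigma_l)_{S_l}$ for $l<m$, while $\Gamma_{S_m}$ and $(\Sigma_m)_{S_m}$ differ in one correlation by at most $(\epsilon-s)_+$. All these submatrices have eigenvalues in $[1/(2m^2),2]$. For the data on $S_m$, Lemma 3 gives

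$$\mathrm{TV}^2\le Cn\epsilon^2(8\epsilon/\eta)^{1/\gamma}=C(8/\eta)^{1/\gamma}\delta^{2+1/\gamma}.$$

Choose $\delta$ so that $\mathrm{TV}\le1/2$.

*Step 3: one margin must be wrong.* Let $E_l$ be the event that $T_{\{l,l+1\}}$ is positive definite and that

$$\hat\theta_l=\arccos\{T_{l,l+1}/(T_{ll}T_{l+1,l+1})^{1/2}\}$$

satisfies $|\hat\theta_l-\theta_l(u)|<\epsilon/m$. Since $T$ respects $S_l$, we may take $E_l$ to depend only on the data on $S_l$.

A positive semidefinite matrix is a Gram matrix, so the triangle inequality on the sphere gives $\hat\theta_m\le\hat\theta_1+\cdots+\hat\theta_{m-1}$. By (S.2), $\bigcap_lE_l$ is therefore Lebesgue null. For $\zeta>0$, the sample has a density under $\Gamma+\zeta I$, and hence

$$\sum_{l=1}^mP_{\Gamma+\zeta I}(E_l^c)\ge1.$$

Let $\zeta\to0$, applying Lemma 3 to each margin $S_l$. Step 2 then gives

$$\sum_{l=1}^mP_{\Sigma_l}(E_l^c)\ge\frac12. \tag{S.3}$$

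The angle is a Lipschitz function of a $2\times2$ matrix on a fixed neighborhood of the correlation matrices with angle in $J$. Thus $E_l^c$ implies $\|T-\Sigma_l(u)\|_F\ge c\epsilon$, and so $\Delta(T,\Sigma_l)\ge c\epsilon/2$. Averaging (S.3) over the draw and using the density bound of Step 1, we obtain

$$m(2m)^3\int P_\Sigma\{\Delta(T,\Sigma)\ge c\epsilon/2\}\,d\Pi(\Sigma)\ge\frac12.$$

This proves both assertions. $\square$

**Proof of Theorem 2.** *Lower bounds.* Fix a smooth function $\varphi$ supported on $[-1,1]$, with $0\le\varphi\le\varphi(0)=1$. Take $h=n^{-1/(2\beta+1)}$ and $g(t)=ch^\beta\varphi\{(t-u)/h\}$. For small $c$, both $I$ and $(1+g)I$ belong to $\mathcal H_\beta$, and Lemma 3 gives $\mathrm{TV}\le1/2$. Their values at $u$ are at least $ch^\beta$ apart. Under one of them, any estimator therefore has Frobenius error at least $ch^\beta/2$ with probability at least $1/4$. This gives the lower bound $n^{-2\beta/(2\beta+1)}$ for every $\mathcal S$.

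Now suppose that there is a cycle, and let $B=\Sigma_{l,0}^{1/2}$, a constant matrix. As $\eta\to0$, the function $B^{-1}\Sigma_{l,q}B^{-1}-I$ and its first $\lceil\beta\rceil$ derivatives tend to zero, uniformly in $t$ and $q\in Q$. For small $\eta$, the prior $\Pi$ is thus supported in $\mathcal G_\beta$. Theorem 1 gives the remaining lower bounds.

*Upper bounds.* Let $\mathcal S$ be totally balanced. By Lemma 1, $\Psi(A_h)$ is positive definite and respects $\mathcal S$. If $\Delta(A_h,\Sigma)<1$, then $A_h$ is positive definite and $\Psi(A_h)=A_h$. The repair therefore never increases the truncated loss, and Lemma 2 gives the rate.

For the other cases, use $A_h$ with $d=0$, replaced by $I_p$ if the window contains fewer than $p$ observations. This is positive definite and respects all sets. For large $n$, no replacement occurs on the event $\mathcal E$ in the proof of Lemma 2. On that event we may again reduce to $\Sigma\in\mathcal H_\beta$.

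Functions in $\mathcal H_\beta$ have uniformly bounded derivatives up to order $\lceil\beta\rceil-1$, so they satisfy the Hölder condition of order $b$ with a possibly larger $L$. If $b\le1$, Lemma 2 gives the rate.

If $1<b\le2$, then $u$ is interior. On $\mathcal E$, the conditional variance is $O\{(nh)^{-1}\}$ and the conditional bias is

$$\Sigma^{(1)}(u)\sum_iw_i(U_i-u)+O(h^b).$$

Put $\xi_i=(U_i-u)1(|U_i-u|\le h)$. For $h<\min(u,1-u)$, condition (b) gives $E\xi_i=O(h^3)$ and $E\xi_i^2=O(h^3)$. The nonzero weights are equal, so

$$E\Big[1_{\mathcal E}\Big\{\sum_iw_i(U_i-u)\Big\}^2\Big]\le\frac C{(nh)^2}E\Big(\sum_i\xi_i\Big)^2\le C\Big(h^4+\frac hn\Big).$$

Since $P(\mathcal E^c)\le Ce^{-cnh}$, the risk is $O\{h^{2b}+(nh)^{-1}\}$. $\square$

**Proof of Theorem 3.** (i) Apply (S.1) with $x=2C_1\log n$ to each $h\in H$. Writing $\Sigma=B\Sigma_0B^T$, apply Chebyshev's inequality to $B^{-1}VB^{-T}$, whose mean has eigenvalues in $[1/2,2]$. For large $n$, with probability at least $1-C/n$,

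$$\Delta(A_h,\Sigma)\le C_2\{h^\beta+\tau(h)\}\ \text{ for all }h\in H,\qquad\Sigma(u)/8\preceq V\preceq8\Sigma(u). \tag{S.4}$$

Here $C_2$ depends only on $C_1$. We work on this event. Its inequalities also hold for all leading blocks.

Let $h_*$ be the largest $h\in H$ with $h^\beta\le\tau(h)$. For large $n$ it exists, and $\tau(h_*)\asymp(\log n/n)^{\beta/(2\beta+1)}$. For $h'\le h_*$ in $H$, (S.4) gives

$$\|(A_{h_*}-A_{h'})_{[j]}\|_{V_{[j]}}\le32C_2\tau(h').$$

If $\kappa\ge32C_2$, then $\hat h_j\ge h_*$. Applying (2.4) with $h'=h_*$ yields

$$\|(A_{\hat h_j})_{[j]}-\Sigma(u)_{[j]}\|_{\Sigma(u)_{[j]}}\le(8\kappa+2C_2)\tau(h_*). \tag{S.5}$$

For large $n$ the right side is below one, so $A^{(j)}=(A_{\hat h_j})_{[j]}$.

It remains to assemble the rows without a dependence on the condition number. Let a superscript $0$ denote padding with zeros to size $p\times p$. The identity $A^{-1}=P^TD^{-1}P$ expresses an inverse as a sum of one term for each row, and all but the last term sum to the padded inverse of the leading block. Hence

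$$\hat\Sigma^{-1}=\sum_{j=1}^p\Big[\{(A^{(j)})^{-1}\}^0-\{(A^{(j)}_{[j-1]})^{-1}\}^0\Big], \tag{S.6}$$

where the second term is zero for $j=1$.

Write $\Sigma(u)=\Lambda\Lambda^T$ with $\Lambda$ lower triangular. By (S.6), replacing every $A^{(j)}$ by $\Lambda_{[j]}^{-1}A^{(j)}\Lambda_{[j]}^{-T}$ replaces $\hat\Sigma$ by $\Lambda^{-1}\hat\Sigma\Lambda^{-T}$. The map $(A^{(1)},\ldots,A^{(p)})\mapsto\hat\Sigma$ is smooth near $(I_1,\ldots,I_p)$ and sends this point to $I_p$. Thus (S.5) gives $\Delta(\hat\Sigma,\Sigma)\le C\tau(h_*)$, and the risk is at most $C\tau^2(h_*)+C/n$.

(ii) After relabelling, there are $S,S'\in\mathcal S$ with $1\in S\setminus S'$ and $2\in S'\setminus S$. Put $r_0^2=R_n(T,\mathcal C)$ and $r^2=R_n(T,\mathcal G_\beta)$. Then $r_0\le r$, and $r_0>0$ because the laws under different constant covariances are mutually absolutely continuous. We may assume that $r\le1/48$, since otherwise (3.3) is immediate.

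Set $\rho=24r\le1/2$, $h=(C_3\rho)^{1/\beta}$ and $g(t)=\rho\varphi\{(t-u)/h\}$. For a large enough constant $C_3$,

$$\Sigma_0=I+g\,(e_1e_2^T+e_2e_1^T)\in\mathcal H_\beta.$$

For $0<\epsilon\le1$, let $B$ be the identity matrix with its second row replaced by $(1,\epsilon,0,\ldots,0)$. We compare

$$\Sigma=B\Sigma_0B^T\in\mathcal G_\beta\quad\text{with}\quad\Sigma^*=\mathrm{diag}(1,1+\epsilon^2,1,\ldots,1)\in\mathcal C.$$

They agree on $S$. On $S'$ both are diagonal with entries in $[1,3]$, and they differ only in the variance of variable 2, by $2\epsilon g$. For the data on $S'$, Lemma 3 gives $\mathrm{TV}^2\le Cn\epsilon^2\rho^2h$. Take

$$\epsilon=\min\{1,\ c_1\rho^{-1}(nh)^{-1/2}\},$$

with the constant $c_1$ small enough that $\mathrm{TV}\le1/2$.

We always have $|T_{jj}-\Sigma^*_{jj}|\le\Sigma^*_{jj}\Delta(T,\Sigma^*)$. By Markov's inequality, each of the events

$$|T_{11}-1|\le4r_0,\qquad|T_{22}-1-\epsilon^2|\le8r_0$$

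fails with probability at most $1/16$ under $\Sigma^*$. The first depends only on the data on $S$, and the second only on the data on $S'$. Under $\Sigma$, they therefore hold together with $\Delta(T,\Sigma)\le4r$ with probability at least $1-3/16-1/2>0$.

Take a data set on which all three hold, and let $W=B^{-1}TB^{-T}$. Then $\|W-\Sigma_0(u)\|_F\le8r$. Since $T_{11}=W_{11}$ and $T_{22}=W_{11}+2\epsilon W_{12}+\epsilon^2W_{22}$,

$$12r_0\ge T_{22}-T_{11}-\epsilon^2=2\epsilon W_{12}+\epsilon^2(W_{22}-1)\ge2\epsilon(\rho-8r)-8\epsilon r=\epsilon\rho.$$

As $12r_0\le\rho/2$, we must have $\epsilon<1$. Hence $c_1(nh)^{-1/2}=\epsilon\rho\le12r_0$, so that $h\ge c/(nr_0^2)$. Now $r=h^\beta/(24C_3)$ gives (3.3). The last assertion follows from $\mathcal C\subset\mathcal G_{\beta'}$.

The condition number of $\Sigma$ is $O(\epsilon^{-2})$. Since $\rho$ and $h$ are bounded, it is $O(n)$, as stated in Remark 3. $\square$

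**Proof of Corollary 1.** By order invariance, $T$ respects every set of size $|S|$. These sets do not form a chain, so Theorem 3(ii) applies. If $2\le|S|\le p-1$, choose $K\subset[p]\setminus\{1,2,3\}$ with $|K|=|S|-2$. The sets $K\cup\{1,2\}$, $K\cup\{2,3\}$ and $K\cup\{3,1\}$ form a cycle, and Theorem 2 applies. $\square$
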